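# Fractional Covers Determine the Number of Experts in Factorized Motif Explainers on Bounded-Degree and Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictions of graph neural networks (GNNs) are often explained by small subgraphs. Huang, Shirani, and Luo (2024) produce these by combining $k$ local explainers, or *experts*, through a global gate. They bound $k$ by a covering number when the motifs occupy fixed vertices and fit inside the receptive field. We determine how many experts are needed without these two assumptions. We consider classifiers that test for connected motifs of bounded size, experts of fixed radius, and sampled explanations with at most $\gamma$ edges in expectation.

For every bounded-degree graph with randomly named vertices, explicit fractional covering programs give the number of experts that a hard gate needs, up to a constant factor. For a motif containing a cycle, planted in an $n$-vertex Erdős–Rényi graph of constant average degree, the threshold is $(n/\gamma)^\tau$, where $\tau$ is a fractional cover number of the motif. The covering number thus moves into the exponent. We also characterize soft gates on bounded-degree graphs with boundedly many motif copies. With one copy, they save only a constant factor at any fixed fidelity above $1/\mathrm e$, and can save a polynomial factor below it.

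## Introduction

Many graph labels are determined by motifs, such as a ring or a functional group in a molecule. Post-hoc explanation methods try to recover these motifs from a trained GNN by returning a small subgraph that preserves its prediction (Ying et al. 2019). Parametric methods such as PGExplainer (Luo et al. 2020) score each edge from the embeddings of its endpoints. This makes them fast, but each score depends on only a bounded neighborhood.

Huang, Shirani, and Luo (2024), henceforth HSL, identified this locality as a source of suboptimality. Their K-FactExplainer trains $k$ local experts together with a gate that sees the whole graph. For $s$ motifs on fixed vertices, and experts whose radius is at least the motif diameter, their Theorem 2(c) gives $k\le s$. Their Proposition 2 bounds $k$ by the size of a cover of the motifs with sets of small diameter. Their bootstrapping algorithm accordingly chooses $k$ by covering a preliminary explanation with receptive fields.

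This leaves two questions. First, a motif may occur anywhere in a graph, and it may be wider than the receptive field. Does a covering number still control $k$? Treating each placement of an $h$-vertex motif as a separate motif gives only $k=O(n^h)$. Second, the analysis of HSL selects one expert, whereas their architecture averages the experts before sampling. Can averaging replace a large number of experts?

We answer both questions for motif-presence classifiers, with the radius and the motif size held fixed. Our lower bounds allow the experts to read vertex names, share randomness and compute arbitrary functions. The contributions are as follows.

- For every bounded-degree graph with random vertex names, we determine the number of hard-gated experts up to a constant factor, however many motif copies the graph has. For exchangeable distributions on such graphs, the bounds match up to a polylogarithmic factor in $k$ and a small loss in fidelity (Theorem 1).
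- For such a graph with boundedly many copies, we determine the best soft-gated fidelity, up to a constant factor in $k$ and a small additive error (Theorem 2). With one copy, $1/\mathrm e$ is exactly the fidelity above which averaging never gives a polynomial saving (Corollary 1).
- For a connected motif containing a cycle, planted in a random graph of constant average degree, we find the threshold $(n/\gamma)^\tau$ (Theorem 3). At the smallest budget, the bound $O(n^h)$ therefore improves to $O(n^\tau)$ with $\tau\le h/2$, and no further.

The constructions adapt hashing from parallel query evaluation, where Beame, Koutris, and Suciu (2013) found an analogous fractional-cover law. We compare the two settings under Related Work.

## Preliminary

### Notations and Problem Definition

Graphs are simple, and their vertices carry distinct *names* from $[n]$. We write $|G|$ for the number of edges and identify subgraphs with edge sets when convenient. A random graph is *exchangeable* if its law is invariant under renaming. It has a *single shape* if it is a uniformly random renaming of one fixed graph.

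Fix a radius $r\ge1$. Let $G_{v,r}$ be the subgraph induced on the vertices within distance $r$ of $v$. The *view* of an edge $e=uv$ is the connected graph
$$G_e=G_{u,r}\cup G_{v,r},$$
with $e$ marked. Isomorphisms of views must preserve the marked edge. If $e\in J\subseteq G$, then $J_e\subseteq G_e$, with equality when $G_e\subseteq J$.

Fix connected motifs $g_1,\dots,g_s$, each with between $1$ and $m$ edges. A *copy* is a subgraph, not necessarily induced, that is isomorphic to a motif. Let $\mathcal H(G)$ be the set of copies in $G$. The classifier to be explained is $f^*(G)=\mathbb 1(\mathcal H(G)\neq\emptyset)$. The empty subgraph preserves every negative prediction, so we consider only distributions on positive graphs.

**Definition 1 (Factorized Explainer).** An *expert* maps views, including their vertex names, to scores in $[0,1]$. A *factorized explainer* has experts $\omega_1,\dots,\omega_k$ and a gate that computes, from all of $G$, weights $p_t\ge0$ with $\sum_tp_t\le1$. Its output $G'$ keeps each edge $e$ independently with probability
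$$\bar\omega_e=\sum_{t=1}^kp_t\,\omega_t(G_e).$$
The experts and the gate may share a random seed independent of $G$. The explainer is *hard* if all scores and weights lie in $\{0,1\}$. We call the general model *soft*.

**Remark 1.** The soft model contains K-FactExplainer whenever the embedding of $v$ is determined by $G_{v,r}$. The hard model selects one expert, as in Theorem 2(c) of HSL. Through the seed, it allows the experts to sample first and the gate to choose among the samples. Node features independent of the graph can also be placed in the seed. Requiring $\sum_tp_t=1$ would cost one additional all-zero expert.

**Problem 1 (Fidelity under a Size Budget).** The *fidelity* of an explainer is $P(f^*(G')=1)$. Given an input distribution and an integer $\gamma\ge m$, find the suprema $F_{\rm hard}(k,\gamma)$ and $F_{\rm soft}(k,\gamma)$ of the fidelity over explainers with $k$ experts and $\mathbb E|G'|\le\gamma$.

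An unrestricted explainer achieves fidelity one by returning a single copy.

### Graph Information Bottleneck

HSL minimize $I(G;G')+\alpha\,\mathrm{CE}$ under a bound on $\mathbb E|G'|$, where $\mathrm{CE}$ is a cross-entropy. Suppose the classifier assigns probability $1-\xi$ to its label, with $0<\xi<1/2$. The cross-entropy against $f^*(G)$ is then a decreasing affine function of the fidelity, while $I(G;G')$ is at most the finite entropy of $G$. A fidelity gap therefore implies suboptimality for all sufficiently large $\alpha$, which is the regime of their Theorem 2. Our constructions control size and fidelity. We do not claim that they minimize the information term.

## Hard Gates on Bounded-Degree Graphs

In this section all degrees are at most $\Delta$. An expert can distinguish a motif edge from an edge with an isomorphic view only through vertex names. However, one test on one name helps every motif edge that sees that vertex. The next definition finds the cheapest way to share these tests.

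**Definition 2 (Cover Cost).** Let $n_e$ be the number of edges of $G$ whose views are isomorphic to $G_e$. For an edge set $U$, let $W(U)=\bigcup_{e\in U}V(G_e)$ and
$$\kappa(U)=\min\Big\{\prod_{x\in W(U)}q_x\ :\ q_x\ge1,\quad\prod_{x\in V(G_e)}q_x\ge\frac{n_e}{\gamma}\ \text{ for all }e\in U\Big\}.$$
Define
$$\Lambda(G)=\sum_{H\in\mathcal H(G)}\frac1{\kappa(H)}.$$

Taking logarithms gives a linear program. Call $b\in[0,\infty)^U$ a *packing* if $\sum_{e:\,x\in V(G_e)}b_e\le1$ for every vertex $x$. By duality,
$$\kappa(U)=\max_{b\text{ a packing}}\ \prod_{e\in U}(n_e/\gamma)^{b_e}.\tag{1}$$

**Remark 2.** If $n_e=\nu\ge\gamma$ for all $e\in U$, then $\kappa(U)=(\nu/\gamma)^{\tau^*}$. Here $\tau^*$ is the fractional number of radius-$r$ balls needed to touch every edge of $U$. It is a fractional counterpart of the count made by the bootstrapping algorithm of HSL.

**Theorem 1 (Number of Hard-Gated Experts).** There are constants $c,C>0$, depending only on $\Delta,r,m$, such that the following hold for every exchangeable distribution on positive graphs of maximum degree at most $\Delta$.

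a) For every $\varepsilon\in(0,1)$,
$$F_{\rm hard}(k,\gamma)\le\varepsilon+\mathbb E\min\{1,\ C\varepsilon^{-m}k\Lambda(G)\}.$$

b) With $L=(\log_22n)^C$ in general, and $L=1$ for a single shape,
$$F_{\rm hard}(k,\gamma)\ge1-\mathbb E\exp\big(-ck\min\{1,\Lambda(G)\}/L\big).$$
The explainer achieving this never returns more than $\gamma$ edges.

In particular, for a single shape and any fixed $\beta\in(0,1)$, the least $k$ with $F_{\rm hard}(k,\gamma)\ge\beta$ is
$$k^*=\Theta\big(1+1/\Lambda(G)\big),$$
with constants depending only on $\Delta,r,m,\beta$.

The budget constrains only the expert that the gate selects. An expert that is usually large may still be useful on the rare inputs where it is small. The following lemma handles this directly. We say that a $\{0,1\}$-valued expert *accepts* the edges it scores $1$.

**Lemma 1 (Swapping Inequality).** Name a fixed graph $G$ uniformly at random. Let $S$ be the set accepted by a deterministic $\{0,1\}$-valued expert, and let $U$ be a fixed edge set.

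a) Suppose each $e\in U$ is assigned $M_e\ge0$ edges, its *twins*, whose views are isomorphic to $G_e$. Suppose all the twins' views are pairwise vertex-disjoint and avoid $W(U)$. Then, with no assumption on degrees, every packing $b$ and every $\lambda>0$ satisfy
$$P(U\subseteq S,\ |S|\le\lambda)\le\prod_{e\in U}\Big(\frac\lambda{M_e+1}\Big)^{b_e}.$$

b) If degrees are at most $\Delta$, $|U|\le m$ and $\lambda\ge\gamma$, then
$$P(U\subseteq S,\ |S|\le\lambda)\le C_0(\lambda/\gamma)^m/\kappa(U),$$
where $C_0$ depends only on $\Delta,r,m$.

The *type* of $U$ is the isomorphism class of the pair $(\bigcup_{e\in U}G_e,\ U)$. Within one graph, sets of the same type have the same covering program.

**Lemma 2 (Random Expert).** Let $G$ be a fixed named graph of maximum degree at most $\Delta$. Let $U_1,\dots,U_M$ be nonempty sets of one type, each with at most $m$ edges, such that the sets $W(U_j)$ are pairwise disjoint. Let $q$ be feasible for their covering program, and put $Q=\prod_xq_x$. There is a random $\{0,1\}$-valued expert that, with probability at least $c_0\min\{1,M/Q\}$, accepts all of some $U_j$ and at most $\gamma$ edges in total. Here $c_0=c_0(\Delta,r,m)>0$. Given $n,\Delta,r,m$, the law of the expert depends only on the type and on $q$.

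Theorem 1 separates three ranges of the radius.

**Proposition 1 (Effect of the Radius).** For a single shape of bounded degree and fixed $\beta\in(0,1)$, the following hold.

a) If every motif has diameter at most $r$, then $k^*=O(1)$.

b) If every motif has radius at most $r$, then $k^*=O(1+n/\gamma)$. For every $r\ge2$, a path motif attains this order.

c) Let the motif be the cycle $C_\ell$, with $\ell\ge2r+2$ and $\ell\le\gamma\le n$. Let $G$ be the disjoint union of $j\ge1$ copies of $C_\ell$ and one longer cycle. Then
$$k^*=\Theta\Big(1+\frac1j\,(n/\gamma)^{\ell/(2r+2)}\Big).$$

The cycle $C_{2r+2}$ has diameter $r+1$. Falling one short of the diameter assumption of HSL can thus force order $n/\gamma$ experts for a single copy of a single motif. Longer cycles force arbitrarily high powers of $n/\gamma$. By contrast, the bootstrapping algorithm returns at most $\ell$ when run on the true motif.

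All proofs are in the Appendix.

## Soft Gates and Planted Motifs

### Theoretical Analysis of Soft Gates

A soft gate can combine cheap experts that each find part of a motif. The resulting scores are fractional, so sampling may lose some of the motif. We show that this accounts for the whole advantage of soft gates.

**Definition 3 (Mixture Fidelity).** Let $B$ be the union of all copies in $G$. For $z\in[0,1]^B$, let $R(z)$ be the probability that some copy survives when each $e\in B$ is kept independently with probability $z_e$. For a family $\mathcal F$ of subsets of $B$ containing $\emptyset$, let
$$\Phi(\mathcal F)=\max\{R(z):z\in\operatorname{conv}\{\mathbf 1_U:U\in\mathcal F\}\}.$$

When there is one copy, $R(z)=\prod_{e\in B}z_e$.

**Theorem 2 (Fidelity of Soft Gates).** Consider a single positive shape of maximum degree at most $\Delta$, with $|B|\le m$. Let $\mathcal F_K=\{\emptyset\}\cup\{U\subseteq B:\kappa(U)\le K\}$. For every $\varepsilon\in(0,1)$ there is $C=C(\Delta,r,m,\varepsilon)$ such that, for all $k$,
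$$\Phi(\mathcal F_{k/C})-\varepsilon\ \le\ F_{\rm soft}(k,\gamma)\ \le\ \Phi(\mathcal F_{Ck})+\varepsilon.$$

**Corollary 1 (The Boundary at $1/\mathrm e$).**

a) Suppose a single bounded-degree shape has exactly one copy $H$. For fixed $\beta\in(1/\mathrm e,1)$, both soft and hard gates need $\Theta(\kappa(H))$ experts to reach fidelity $\beta$.

b) For every $r$ and every $\beta\in(0,1/\mathrm e)$, there is an $\ell$ with the following property. In Proposition 1(c) with $j=1$, a soft gate reaches fidelity $\beta$ with fewer experts than any hard gate, by a factor $\Omega((n/\gamma)^{1/(2r+2)})$.

### Planted Motifs in Random Graphs

HSL use an Erdős–Rényi background. When its average degree is constant, the answer can be read from the motif alone.

**Definition 4 (Fractional $r$-Cover).** An edge $e$ of a motif $H$ is *hidden* if its view $H_e$, computed within $H$, is a tree. For $U\subseteq E(H)$, let
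$$\tau(U)=\min\Big\{\sum_{x\in V(H)}a_x\ :\ a_x\ge0,\quad\sum_{x\in V(H_e)}a_x\ge1\ \text{ for every hidden }e\in U\Big\}.$$
Write $\tau=\tau(E(H))$.

Since $a_x=1/2$ is feasible, $\tau\le|V(H)|/2$.

**Theorem 3 (Threshold for a Planted Motif).** Fix $d>0$, and let the only motif be a connected graph $H$ with $m$ edges that contains a cycle. Let $G=G_0\cup\phi(H)$, where $G_0\sim G(n,d/n)$ and $\phi:V(H)\to[n]$ is an independent uniform injection. Let $n\to\infty$ with $m\le\gamma=o(n)$, and put $N=n/\gamma$.

a) If $k/N^\tau\to0$, then $F_{\rm hard}(k,\gamma)\to0$. If $k/N^\tau\to\infty$, then $F_{\rm hard}(k,\gamma)\to1$.

b) Suppose also that $H$ has minimum degree at least two and is not a cycle. Let $\theta<\theta'$ be consecutive elements of $\{\tau(U):U\subseteq E(H)\}$. If $k/N^\theta\to\infty$ and $k/N^{\theta'}\to0$, then
$$F_{\rm soft}(k,\gamma)\to\Phi(\{U:\tau(U)\le\theta\})<1/\mathrm e,$$
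where $R(z)=\prod_{e\in H}z_e$.

**Remark 3.** The Heawood graph is cubic, with $14$ vertices, $21$ edges, girth $6$ and diameter $3$. For $r=1$, each view is a tree on $6$ vertices and each vertex lies in $9$ views, so $\tau=14/6=21/9$. For $r=2$, each view is a spanning tree. For $r=3$, no edge is hidden. The three thresholds are $N^{7/3}$, $N$ and $1$.

## Related Work

The closest result on explanations is that of HSL. Their statements concern fixed motif positions and a radius at least the motif diameter, so our lower bounds do not contradict them. Azzolin et al. (2025) show that minimal explanations are prime implicants for motif-based tasks, which supports one copy as the target. Xu, Tao, and Tan (2026) show that automorphisms can prevent an explanation from being both minimal and symmetric. Our experts may break all symmetries using names. Treating a GNN as a local algorithm with identifiers follows Loukas (2020).

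The closest mathematics comes from parallel query evaluation. Beame, Koutris, and Suciu (2013) show that the fractional vertex cover number of a query determines its one-round communication cost on matching databases. Their later work (2014) treats relations of unequal sizes. Our constructions adapt the HyperCube algorithm that they analyze, which builds on Afrati and Ullman (2010). Our use of Finner's inequality parallels their use of Friedgut's inequality. In their model, the relations are supplied separately and every server has a load bound. Here all views come from one graph, and only the selected output is bounded, in expectation. Lemma 1 bridges this difference. To our knowledge, the formula for $\Lambda$ and the characterization of soft gates are new.

A hard gate also resembles a global certificate in distributed verification (Feuilloley and Hirvonen 2018), where the task is to verify a property rather than to mark a small subgraph. Finally, maximizing $\prod_ez_e$ over a convex corner is the entropy problem of Csiszár et al. (1990).

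## Conclusion

For motif-presence classifiers on bounded-degree and sparse random graphs, fractional covers by receptive fields determine how many experts a factorized explainer needs. In the planted model, the cover number is the exponent of $n/\gamma$, so one extra unit of radius can be worth polynomially many experts.

These results concern representational power with sampled masks. They do not address training, explanations obtained by ranking the mixed scores, growing average degree, or soft gates on graphs with unboundedly many copies.

## Appendix: Proofs

We use Finner's (1992) inequality in the following form. Let $(\pi_x)$ be finitely many independent random variables. Let each event $\mathcal E_e$ depend only on $(\pi_x)_{x\in V_e}$. If $b_e\ge0$ and $\sum_{e:\,x\in V_e}b_e\le1$ for every $x$, then
$$P\Big(\bigcap_e\mathcal E_e\Big)\le\prod_{e:\,b_e>0}P(\mathcal E_e)^{b_e}.\tag{2}$$

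When degrees are at most $\Delta$, a view has at most $w=2\sum_{i=0}^r\Delta^i$ vertices, and a vertex lies in at most $\Delta w$ views. Each view therefore meets at most $D=\Delta w^2$ views. We also use
$$\gamma-m+1\ge\gamma/m,\tag{3}$$
which is equivalent to $(m-1)(\gamma-m)\ge0$.

### Proof of Lemma 1

**Part a).** For $e\in U$, let $\iota_{e,0}$ be the identity on $G_e$. Let $\iota_{e,1},\dots,\iota_{e,M_e}$ be isomorphisms onto the views of its twins. For $x\in W(U)$, define the class
$$\mathcal C_x=\{\iota_{e,j}(x):e\in U,\ x\in V(G_e),\ 0\le j\le M_e\}.$$
The disjointness assumptions make these classes pairwise disjoint. Condition on the *set* of names given to each class, and on the names of all other vertices. The assignments $\pi_x$ of names within the classes are then independent and uniform.

Let $X_e$ count the accepted edges among $\iota_{e,0}(e),\dots,\iota_{e,M_e}(e)$. The event
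$$\mathcal E_e=\{e\in S,\ X_e\le\lambda\}$$
depends only on the $\pi_x$ with $x\in V(G_e)$.

Fix $j\ge1$, and swap the names of $x$ and $\iota_{e,j}(x)$ for every $x\in V(G_e)$. This preserves the conditional law. It exchanges the named views of $e$ and its $j$th twin, and leaves the views of its other twins unchanged. Hence $P(\iota_{e,j}(e)\in S,\ X_e\le\lambda)$ is the same for all $j\ge0$. Summing over $j$ gives
$$(M_e+1)P(\mathcal E_e)=\mathbb E[X_e\mathbb 1(X_e\le\lambda)]\le\lambda.$$
The event $\{U\subseteq S,\ |S|\le\lambda\}$ implies every $\mathcal E_e$. Apply (2) and average over the conditioning.

**Part b).** Set $M_e=\lfloor n_e/(2mD)\rfloor$. Choose twins greedily, processing $U$ in nondecreasing order of $n_e$. When a twin of $e$ is needed, $M_e\ge1$. At that point at most $m+mM_e-1<2mM_e$ views are in use, counting those of $U$. They meet fewer than $2mM_eD\le n_e$ views, so a suitable twin exists.

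We have
$$\frac\lambda{M_e+1}\le\frac{2mD\lambda}\gamma\cdot\frac\gamma{n_e},$$
and every packing satisfies $\sum_eb_e\le m$. Part a), applied to a maximizer in (1), gives the claim with $C_0=(2mD)^m$. ∎

### Proof of Lemma 2

Let $(J,U)$ represent the type, and let $\phi_j$ be an isomorphism from it onto $(\bigcup_{e\in U_j}G_e,\ U_j)$. Put $\sigma=1/(8m^2w!D)$. Independently for each $x\in V(J)$ and each name $v$, place $v$ in a set $A_x$ with probability $\sigma/q_x$.

A *match* is a pair $(e,\psi)$, where $e\in U$ and $\psi$ is an isomorphism from $J_e$ onto a view of $G$. It is *active* if $\psi(x)\in A_x$ for all $x\in V(J_e)$. The expert accepts the edges $\psi(e)$ of the active matches. Acceptance of an edge depends only on its named view and the random sets.

Let $\mathcal E_j$ be the event that $\phi_j(x)\in A_x$ for all $x\in V(J)$. These events are independent, and each has probability $\pi=\sigma^{|V(J)|}/Q$. On $\mathcal E_j$, the expert accepts $U_j$.

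Condition on $\mathcal E_j$. Call a match *wrong* if $\psi$ is not a restriction of $\phi_j$. For each $e\in U$, wrong matches are of two kinds.

- At most $w!\,n_e$ disagree with $\phi_j$ at every vertex. By feasibility of $q$, each is active with probability at most $\sigma\gamma/n_e$.
- At most $w!D$ agree with $\phi_j$ somewhere, since their images must meet the view of $\phi_j(e)$. Each also disagrees somewhere, so it is active with probability at most $\sigma$.

The expected number of active wrong matches is thus at most
$$mw!\sigma(\gamma+D)\le2mw!D\sigma\gamma=\gamma/(4m).$$
Accepting more than $\gamma$ edges requires at least $\gamma-m+1$ of them. By (3) and Markov's inequality, this has conditional probability at most $1/4$.

Let $M'=\min\{M,\lceil Q\rceil\}$ and $j\le M'$. Given $\mathcal E_j$, another of $\mathcal E_1,\dots,\mathcal E_{M'}$ occurs with probability at most $(M'-1)\pi\le\sigma\le1/4$. So, with probability at least $\pi/2$, only $\mathcal E_j$ occurs among these events and at most $\gamma$ edges are accepted. These outcomes are disjoint for different $j$. The success probability is therefore at least
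$$M'\pi/2\ge\tfrac12\sigma^{mw}\min\{1,M/Q\}.\qquad∎$$

### Proof of Theorem 1

**Part a).** By Markov's inequality, $P(|G'|>\gamma/\varepsilon)\le\varepsilon$. Outside that event, success requires some expert to accept a copy while accepting at most $\gamma/\varepsilon$ edges.

Condition on the seed and the isomorphism class of $G$. The experts are now deterministic and the naming is uniform. Lemma 1(b) and a union bound over experts and copies bound the probability of that requirement by
$$k\sum_{H\in\mathcal H(G)}\frac{C_0\varepsilon^{-m}}{\kappa(H)}=C_0\varepsilon^{-m}k\Lambda(G).$$
Truncate at one and take expectations.

**Part b).** Sets of at most $m$ edges have at most $T=T(\Delta,r,m)$ types. Copies are connected and degrees are bounded. Hence each $W(H)$ meets $W(H')$ for at most $D'=D'(\Delta,r,m)$ copies $H'$.

For a fixed $G$, some type contributes at least $\Lambda(G)/T$ to $\Lambda(G)$. Let $\kappa$ be its cover cost. Greedy selection gives $M$ copies of that type, with disjoint sets $W(H)$, such that
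$$M/\kappa\ge\Lambda(G)/(TD').$$
With this type and an optimal $q$, the expert of Lemma 2 succeeds with probability at least $c_0\min\{1,\Lambda(G)\}/(TD')$.

For a single shape, the type and $q$ are known in advance. Draw $k$ independent experts. The gate selects any expert that accepts a copy and at most $\gamma$ edges, and returns the empty graph if there is none. This proves the bound with $L=1$.

For a general distribution, each expert first guesses a type uniformly. It also guesses each $q_x$ uniformly among the powers of two from $1$ to $2^{\lceil\log_2\Delta n\rceil}$. An optimal $q$ has all entries at most $\Delta n$, since $n_e\le\Delta n$. Rounding them up to powers of two preserves feasibility and multiplies $Q$ by at most $2^{mw}$. The correct type and rounded vector are guessed with probability at least $T^{-1}(2+\log_2\Delta n)^{-mw}$. Apply the preceding argument for each $G$ and average.

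For the final assertion, take $\varepsilon=\beta/2$ in part a) and $L=1$ in part b). ∎

### Proof of Proposition 1

**Part a).** Every copy through an edge $e$ lies in $G_e$. So if $e$ belongs to a copy, every edge with an isomorphic view does too, and $n_e\le m|\mathcal H(G)|$. Any vertex $x$ of a copy $H$ lies in the views of all edges of $H$. Setting $q_x=|\mathcal H(G)|$ and all other entries to one is therefore feasible. Hence $\Lambda(G)\ge1$.

**Part b).** A center of $H$ lies in the views of all its edges, so $\kappa(H)\le\max\{1,\Delta n/\gamma\}$.

For tightness, let the motif be a path with $2r$ edges. Let $G$ consist of one such path, as many disjoint paths with $2r-1$ edges as fit, and isolated vertices. Since $r+1\le2r-1$, the end edges of all these paths have isomorphic views. The unique copy thus has $\kappa(H)=\Omega(n/\gamma)$.

**Part c).** Every view is a path on $2r+2$ vertices marked at its middle edge, so $n_e=n$. Every vertex lies in exactly $2r+2$ views. For a copy $H$, the vector $q_x=(n/\gamma)^{1/(2r+2)}$ is feasible, and $b_e=1/(2r+2)$ is a packing. Both have value $(n/\gamma)^{\ell/(2r+2)}$, which equals $\kappa(H)$ by (1). There are exactly $j$ copies.

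In each part, Theorem 1 gives the stated order of $k^*$. ∎

### Proof of Theorem 2

**Upper bound on fidelity.** Fix $\eta\in(0,1)$ and put $S_t=\{e:\omega_t(G_e)\ge\eta\}$. Call expert $t$ *light* on an input if $|S_t|\le\gamma/\eta^2$. Let $u$ be the total gate weight of the other experts. Each of those has total score at least $\gamma/\eta$, so the budget gives $\mathbb Eu\le\eta$.

Suppose every light expert satisfies $S_t\cap B\in\mathcal F$, where $\emptyset\in\mathcal F$. Then
$$z=\sum_{t\text{ light}}p_t\mathbf 1_{S_t\cap B}$$
lies in the convex hull in Definition 3, and $\bar\omega_e\le z_e+\eta+u$ for $e\in B$. The function $R$ is nondecreasing and $1$-Lipschitz in each coordinate. Thus the conditional fidelity is at most $\Phi(\mathcal F)+m(\eta+u)$. If the supposition holds outside an event of probability $\delta$, then
$$P(f^*(G')=1)\le\Phi(\mathcal F)+2m\eta+\delta.\tag{4}$$
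This argument uses no degree bound.

Take $\eta=\varepsilon/(4m)$ and $\mathcal F=\mathcal F_{Ck}$. Given the seed, each $S_t$ is the set accepted by a deterministic expert. Lemma 1(b), summed over experts and over sets $U\subseteq B$ with $\kappa(U)>Ck$, gives
$$\delta\le k2^mC_0\eta^{-2m}/(Ck).$$
This is at most $\varepsilon/2$ for large $C$.

**Lower bound on fidelity.** Take $C\ge2^m$. If $k<C$, then $\mathcal F_{k/C}=\{\emptyset\}$ and there is nothing to prove. Otherwise, give each nonempty $U\in\mathcal F_{k/C}$ its own $\lfloor k/2^m\rfloor$ independent experts from Lemma 2, with $M=1$ and $Q=\kappa(U)$.

Except with probability $2^m\exp(-c_0C/2^{m+1})$, every such $U$ has an expert that accepts it and at most $\gamma$ edges. This failure probability is at most $\varepsilon$ for large $C$.

Write a maximizer in Definition 3 as $z=\sum_U\mu_U\mathbf 1_U$. The gate identifies its input with the fixed shape and gives weight $\mu_U$ to a successful expert for each nonempty $U$. If some $U$ has none, it returns the empty graph. The expected size is at most $\gamma$. On success, $\bar\omega\ge z$ on $B$, so the conditional fidelity is at least $\Phi(\mathcal F_{k/C})$. ∎

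### Proof of Corollary 1

**Part a).** If $H\notin\mathcal F$, every point of the convex hull satisfies $\sum_ez_e\le|H|-1$. The inequality of arithmetic and geometric means gives
$$\Phi(\mathcal F)\le(1-1/|H|)^{|H|}<1/\mathrm e.\tag{5}$$
Theorem 2 with $\varepsilon=\beta-1/\mathrm e$ therefore forces $Ck\ge\kappa(H)$. Theorem 1 supplies a matching hard explainer.

**Part b).** Choose $\ell=i(2r+2)+1$ with $i$ large enough that $(1-1/\ell)^\ell>\beta$. Deleting an edge from $C_\ell$ leaves a path made of $i$ blocks of $2r+2$ edges. The midpoint of a block lies in the views of all its edges. Hence $\kappa(H-e)\le(n/\gamma)^i$ for every $e$.

The uniform mixture of these $\ell$ paths has $z_e=1-1/\ell$. By Theorem 2, a soft gate needs only $O((n/\gamma)^i)$ experts. By Proposition 1(c), a hard gate needs $\Omega((n/\gamma)^{i+1/(2r+2)})$. ∎

### Proof of Theorem 3

Implicit constants depend on $H,r,d$. An *embedding* is an injective homomorphism.

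**Counting embeddings.** Condition on $\phi$, and let $J\subseteq H$ be connected. Classify embeddings of $J$ in $G$ by the set $V'\subseteq V(J)$ sent outside $\phi(V(H))$. If $i(V')$ edges of $J$ meet $V'$, all of them must map to edges of $G_0$. The expected number of embeddings in this class is therefore
$$O\big(n^{|V'|-i(V')}\big).\tag{6}$$
If $V'\ne V(J)$, a spanning forest rooted at $V(J)\setminus V'$ shows that $i(V')\ge|V'|$. So (6) is $O(1)$, except when $J$ is a tree and $V'=V(J)$, where it is $O(n)$. In particular, $\mathbb E|\mathcal H(G)|=O(1)$.

Under the assumptions of part b), with $J=H$, every nonempty $V'$ has $i(V')>|V'|$. For a proper subset, this follows from $2i(V')\ge\sum_{x\in V'}\deg(x)+1\ge2|V'|+1$. For the full set, it holds because $H$ is not a cycle. Also, $G_0$ has an edge between planted vertices with probability $O(1/n)$. Hence $\phi(H)$ is the only copy with probability $1-O(1/n)$.

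**Construction.** Fix a nonempty $U\subseteq E(H)$, an optimal $a$ in Definition 4, and a constant $K\ge1$. Put $q_x=\lceil KN^{a_x}\rceil$. Draw independent uniformly random functions $\chi_x:[n]\to[q_x]$ for $x\in V(H)$.

Create one expert for each $y\in\prod_x[q_x]$. It accepts $\psi(e)$ whenever $e\in U$ and $\psi$ is an embedding of $H_e$ with $\chi_x(\psi(x))=y_x$ for all $x\in V(H_e)$. This rule is local, because $\psi(H_e)\subseteq G_{\psi(e)}$. There are at most $(2K)^{|V(H)|}N^{\tau(U)}$ experts.

The expert indexed by $y_x=\chi_x(\phi(x))$ accepts $\phi(U)$. An embedding $\psi$ that is not a restriction of $\phi$ passes its test with probability
$$\prod_{x:\,\psi(x)\ne\phi(x)}q_x^{-1}\le1/K.$$
If $e$ is hidden and $\psi$ avoids the planted vertices, this probability is at most $1/(KN)$. By (6), the expected number of such embeddings that pass is $O(n/(KN)+1/K)=O(\gamma/K)$. By (3), this expert accepts at most $\gamma$ edges with probability $1-O(1/K)$.

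For part a), take $U=E(H)$. The gate selects any expert that accepts a copy and at most $\gamma$ edges, and returns the empty graph if there is none. Let $n\to\infty$ and then $K\to\infty$.

For part b), build these experts for every nonempty $U$ with $\tau(U)\le\theta$. They number at most $k$ for large $n$. The gate searches for an embedding $\phi'$ of $H$ such that each $\phi'(U)$ is accepted by an expert that accepts at most $\gamma$ edges. With probability $1-O(1/K)$, the embedding $\phi$ qualifies. Mixing as in Theorem 2 and letting $K\to\infty$ gives
$$\liminf_{n\to\infty} F_{\rm soft}(k,\gamma)\ge\Phi(\{U:\tau(U)\le\theta\}).$$

**Finding twins.** Fix $\varepsilon\in(0,1)$. We claim that there are $v_0$ and $\rho>0$ such that, for large $n$, the following hold together with probability at least $1-\varepsilon$.

1. For every hidden $e$, the view $G_{\phi(e)}$ is a tree with at most $v_0$ vertices.
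2. For every vertex $v$, there is $x\in V(H)$ such that $v\in V(G_{\phi(e)})$ implies $x\in V(H_e)$, for all $e\in H$.
3. Every tree with at most $v_0$ vertices occurs as at least $m\lceil\rho n\rceil$ components of $G$.

First-moment bounds show that two facts hold with probability $1-O(1/n)$. No path in $G_0$ of length at most $2r+1$ joins two planted vertices, and the radius-$r$ ball in $G_0$ around each planted vertex is a tree. The radius-$r$ neighborhood of the planted copy is then $\phi(H)$ with a separate tree attached at each vertex. The view $G_{\phi(e)}$ consists of $\phi(H_e)$ and rooted parts of the trees attached to it. These trees have bounded expected size, so Markov's inequality gives properties 1 and 2 for a large $v_0$.

Property 3 is classical (Erdős and Rényi 1960). For a fixed tree $J$ on $i$ vertices, the expected number of components of $G_0$ isomorphic to $J$ is
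$$(1+o(1))\,n\,d^{i-1}\mathrm e^{-di}/|\mathrm{Aut}(J)|.$$
Distinct components are vertex-disjoint. For two disjoint placements, the joint probability is $1+o(1)$ times the product. Chebyshev's inequality thus gives linearly many such components with probability $1-o(1)$. Planting destroys at most $|V(H)|$ of them. This proves the claim.

Call $(G,\phi)$ *good* if the three properties hold. Goodness does not depend on names, and given the isomorphism class of $(G,\phi)$, the naming is uniform.

In a good pair, a component isomorphic to the tree $G_{\phi(e)}$ contains an edge whose view is isomorphic to $G_{\phi(e)}$. Tree components avoid the planted component, which has a cycle. So we can assign $\lceil\rho n\rceil$ twins to each hidden planted edge, as Lemma 1(a) requires.

Take an optimal dual solution $b$ for $\tau(U)$, and extend it by zero to the edges that are not hidden. Then $\sum_eb_e=\tau(U)$, and property 2 makes $b$ a packing in $G$. For the set $S$ accepted by any $\{0,1\}$-valued expert, Lemma 1(a) yields
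$$P(\text{good},\ \phi(U)\subseteq S,\ |S|\le\lambda)\le\big(\lambda/(\rho n)\big)^{\tau(U)}.\tag{7}$$

**Converse for part a).** Markov's inequality and (7) with $\lambda=\gamma/\varepsilon$ give, for every hard explainer,
$$P(\phi(H)\subseteq G')\le2\varepsilon+k(\varepsilon\rho N)^{-\tau}.$$
Since $\varepsilon$ is arbitrary, this probability tends to zero when $k=o(N^\tau)$.

It remains to account for other copies. Given that a particular copy is planted, a graph $g$ containing it has probability $(d/n)^{|g|-m}(1-d/n)^{\binom n2-|g|}$, regardless of the copy. So, given $G$, the planted copy is uniform on $\mathcal H(G)$. It is also conditionally independent of $G'$. For every $A\ge1$,
$$P(f^*(G')=1)\le P(|\mathcal H(G)|>A)+A\,P(\phi(H)\subseteq G')=O(1/A)+o(1).$$
Let $A\to\infty$.

**Converse for part b).** Define $S_t$ and light experts as in Theorem 2, and put $\mathcal F=\{U:\tau(U)\le\theta\}$. Every set outside $\mathcal F$ has $\tau(U)\ge\theta'$. By (7), for large $n$, there is an exceptional event of probability at most
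$$\delta=\varepsilon+O(1/n)+k2^m(\eta^2\rho N)^{-\theta'}=\varepsilon+o(1)$$
outside which the planted copy is unique and every light expert has $\phi^{-1}(S_t\cap\phi(H))\in\mathcal F$. Inequality (4) now applies with $B=\phi(H)$. Let $n\to\infty$ and then $\varepsilon,\eta\to0$ to obtain $\limsup F_{\rm soft}(k,\gamma)\le\Phi(\mathcal F)$.

Finally, $\tau\ge\theta'>\theta$, so $E(H)\notin\mathcal F$, and (5) gives $\Phi(\mathcal F)<1/\mathrm e$. ∎
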